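# Optimal Frequency Estimation under Local Differential Privacy for Every Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator who collects data under Local Differential Privacy can use prior knowledge both in the protocol and in the estimator. We determine what this knowledge is worth. For every log-concave prior, every alphabet, every number of users and every $\varepsilon\le1$, we express the smallest attainable $\ell_1$ error, up to a universal constant, in terms of the covariance matrix of the prior. The lower bound holds for fully interactive protocols with arbitrary estimators, and it is matched by a one-round protocol with a linear estimator. We also determine how many outputs such a protocol needs. For the mean squared error, linear one-round protocols remain optimal up to a constant when the covariance has a transitive symmetry, but can lose polynomial factors otherwise. Our lower bounds rest on the solution of Bourgain's slicing problem, and one of them implies it.

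## 1. Introduction

Under *Local Differential Privacy* (LDP) [17], each of $n$ users randomises a private item before an aggregator sees it. The basic task is to estimate the distribution $P$ from which the items were drawn, or their empirical frequencies $F$. For an alphabet of size $a$, small $\varepsilon$ and large $n$, the optimal worst-case $\ell_1$ error has order $a/(\varepsilon\sqrt n)$, and even the constant is known [10, 29].

This error is small only if $n\gg a^2/\varepsilon^2$, which is out of reach for most realistic alphabets. Aggregators therefore rely on what they already know about $P$, such as its smoothness, its marginals, or the outcome of an earlier survey. In experiments, postprocessing based on prior knowledge brings large gains [16, 27].

Lopuhaä-Zwakenberg, Li, Škorić and Li [20] formalised this by drawing $P$ from a prior $\mu$. They identified the optimal estimator for a given protocol, and bounded its mean squared error (MSE) from below through the entropy of the posterior. Their bound is a limit as $n\to\infty$, and the prior disappears from its final form. They left open the case of large alphabets, the efficient use of the prior, and the role of the number of outputs. These are parts of one problem.

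**Question 1.1.** Given $\mu$, $n$ and $\varepsilon$, how small can the estimation error be, and which protocol achieves it?

### 1.1 Our contributions

We answer Question 1.1, up to a universal constant, for the $\ell_1$ error, $\varepsilon\le 1$ and all *log-concave* priors. This class contains the uniform prior on any convex set of distributions, all Dirichlet priors with parameters at least $1$, and all Gaussian priors truncated to the simplex. It is also closed under updating on earlier LDP surveys.

Suppose that one may learn $r$ linear functionals of $P$ exactly, and then predicts each $P_x$ linearly from them. Let $w_r$ be the least possible sum, over all items $x$, of the residual standard deviations. These *widths* depend only on the covariance of $\mu$. Throughout, $\lesssim$ and $\asymp$ hide universal constants.

**Theorem 1.2** (Informal version of Theorem 4.5). *For every log-concave prior, every $n$ and every $\varepsilon\le1$, the least expected $\ell_1$ error over all interactive $\varepsilon$-LDP protocols and all estimators is*
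$$\asymp\ \min_{r\ge0}\Big(\frac{r}{\varepsilon\sqrt n}+w_r\Big).$$
*This order is attained by a one-round protocol with a linear estimator.*

Thus interaction, nonlinear postprocessing and all features of the prior beyond its first two moments are together worth only a constant factor. The protocol is obtained from the covariance by a geometrically convergent iteration. For estimating $F$, one adds the sampling error $\mathbb E\|F-P\|_1$ (Proposition 4.7).

Next we restrict all users to one mechanism with $b$ outputs, as in [20].

**Theorem 1.3** (Informal version of Theorem 5.1). *With $b$ outputs, the same formula holds with the minimum restricted to $r\lesssim b$.*

So the number of outputs should be proportional to the minimising $r$, which can be far smaller than $a$, and further outputs gain only a constant. Finally we turn to the MSE.

**Theorem 1.4** (Informal version of Theorem 6.1 and Proposition 6.2). *Let $v_1\ge v_2\ge\cdots$ be the covariance eigenvalues of a log-concave prior, and let $\varepsilon\le1$. The optimal MSE is*
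$$\gtrsim\ \min_{r\ge0}\Big(\frac{r^2}{an\varepsilon^2}+\sum_{i>r}v_i\Big),$$
*and this is tight if the covariance is invariant under a transitive group of permutations. Without symmetry, nonlinear postprocessing and interaction can each improve the MSE by a power of $a$.*

Proposition 6.2 also shows that no formula in the mean and covariance can extend Theorem 1.2 to all $\varepsilon$.

| | Prior | Users | Protocols | Result |
|---|---|---|---|---|
| [29] | worst case | $n\to\infty$ | one round | exact constants |
| [5] | worst case | $n\varepsilon^2\gtrsim a^2$ | interactive | MSE $\gtrsim a/(n\varepsilon^2)$ |
| [20] | any with a density | $n\to\infty$ | one round | MSE $\ge a/(n\varepsilon^2)$ |
| New | any log-concave | all $n$ | interactive | $\ell_1$ error up to a constant |
| New | log-concave, transitive | all $n$ | interactive | MSE up to a constant |

*Table 1. Known and new results for small $\varepsilon$.*

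Section 2 fixes the setting. Section 3 gives the protocol, and Section 4 the matching lower bound. Sections 5 and 6 treat the number of outputs and the MSE.

### 1.2 Related work

Worst-case distribution and frequency estimation are studied in [10, 24, 29]. Edmonds, Nikolov and Ullman [11] show that linear factorisation mechanisms are nearly optimal for worst-case linear queries among non-interactive protocols. General lower bounds on the Bayes risk under LDP appear in [3], and private Bayesian estimation with Gaussian priors in the central model appears in [8]. That adaptive linear measurements do not help for Gaussian priors is classical [28]. We know of no earlier characterisation of the LDP error that holds prior by prior at finite $n$.

Passing through the posterior entropy is the approach of [20]. The Fisher information estimate in Lemma 4.3 is a weighted form of the one of Barnes, Chen and Özgür [5]. They combine it with the van Trees inequality, which is vacuous for uniform priors on convex sets. Aras, Lee, Pananjady and Courtade [1] avoid this problem for log-concave priors by a logarithmic Sobolev inequality, and they point out the relevance of the slicing problem. We use their idea in an anisotropic form, conditioning on a Gaussian observation as in stochastic localisation [12].

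The slicing problem was solved by Klartag and Lehec [18], building on Guan [14]. Its entropic formulation is due to Bobkov and Madiman [7], and its first use in differential privacy to Hardt and Talwar [15]. Our protocol applies the half-space mechanism of [10, 2] to a regularised version of the $\ell_1$ Lewis weights [19], constructed by the contraction argument of Cohen and Peng [9]. The main new observation is that these same weights control both what any LDP protocol can learn and what the $\ell_1$ loss charges for the remaining uncertainty.

## 2. Preliminaries

### 2.1 Setting

Let $\mathcal A=\{1,\dots,a\}$ with $a\ge2$. A distribution $P$ on $\mathcal A$ is drawn from a known prior $\mu$, and the items $X_1,\dots,X_n$ are drawn independently from $P$. Their empirical distribution is $F$. The prior is *log-concave* if it has a log-concave density on some affine subspace.

Let $m=\mathbb EP$, $\Sigma=\operatorname{Cov}P$ and $d=\operatorname{rank}\Sigma$. We assume $d\ge1$, and write
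$$P_x=m_x+\langle\xi_x,Z\rangle,$$
where $Z\in\mathbb R^d$ has mean zero and identity covariance. The vectors $\xi_x$ span $\mathbb R^d$, sum to zero, and have Gram matrix $\Sigma$. For integers $r\ge0$, the widths are
$$w_r=\min_{\dim E\le r}\sum_x\operatorname{dist}(\xi_x,E),$$
where $E$ ranges over subspaces of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

### 2.2 Privacy and utility metrics

**Definition 2.1.** An *$\varepsilon$-LDP protocol* produces a transcript $Y$ whose law, given the items $x_1,\dots,x_n$, has a density $\prod_iq_i(y|x_i)$ with respect to a fixed probability measure $\rho$, where $q_i(y|x)\le e^\varepsilon q_i(y|x')$ for all $i,y,x,x'$.

This covers fully interactive protocols with public randomness, because the probability of a transcript factorises over the users. We may normalise $q_i(y|1)=1$, so that $e^{-\varepsilon}\le q_i\le e^\varepsilon$. The likelihood of $P=p$ is
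$$f_y(p)=\prod_i\sum_xp_xq_i(y|x).$$
It is log-concave in $p$, so a log-concave prior always has log-concave posteriors.

A protocol is *non-interactive* if the users report independently, given their items and the public randomness. It is *simple* if all users independently apply one fixed mechanism with finitely many outputs. An estimator for a simple protocol is *linear* if it is an affine function of the output tallies.

We use two standard mechanisms. Randomised response keeps a sign with probability $e^\varepsilon/(e^\varepsilon+1)$ and flips it otherwise. Optimised unary encoding [26] estimates each $p_x$ without bias and with variance at most
$$\big(\sinh^{-2}(\varepsilon/2)+2p_x\big)/n.\tag{1}$$

**Definition 2.2.** We write $\operatorname{Err}_\mu$ and $\operatorname{MSE}_\mu$ for the infima of $\mathbb E\|P-\hat P\|_1$ and $\mathbb E\|P-\hat P\|_2^2$ over all $\varepsilon$-LDP protocols with $n$ users and all estimators $\hat P=\hat P(Y)$. With $F$ in place of $P$ we obtain $\operatorname{Err}^{\rm freq}_\mu$ and $\operatorname{MSE}^{\rm freq}_\mu$.

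The parameters $n$ and $\varepsilon$ enter through
$$\lambda_-=\frac1{2\sinh(\varepsilon/2)\sqrt n},\qquad\lambda_+=\sqrt{\frac\pi{2n}}\,\coth(\varepsilon/2).$$
We have $\lambda_+/\lambda_-=\sqrt{2\pi}\cosh(\varepsilon/2)$, and $\lambda_\pm\asymp1/(\varepsilon\sqrt n)$ for $\varepsilon\le1$.

### 2.3 Probability and information theory

We write $\operatorname h$ for differential entropy and $\operatorname I$ for mutual information. Every random vector satisfies the Gaussian bound $\operatorname h(U)\le\frac12\log\det(2\pi e\operatorname{Cov}U)$. Log-concavity is preserved by linear maps and by conditioning on linear functionals. We need three further facts.

**Fact 2.3** (Slicing theorem [18, Eq. (6)]). *There is a universal constant $\kappa\ge0$ such that every $U$ with a log-concave density on $\mathbb R^r$ satisfies $\operatorname h(U)\ge\frac12\log\det(2\pi e\operatorname{Cov}U)-\kappa r$.*

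According to the preprint [23], one can take $\kappa=\frac12\log(2\pi/e)$. We use this value only to quote one numerical constant.

**Fact 2.4.** *If $U$ is a real log-concave variable and $z\in\mathbb R$, then $\mathbb E|U-z|\ge\frac12\sqrt{\operatorname{Var}U}$.*

Indeed, $\operatorname h(U)\ge1+\frac12\log\operatorname{Var}U$ by [22], while comparison with the Laplace law gives $\operatorname h(U)\le\log(2e\,\mathbb E|U-z|)$.

**Fact 2.5** ([4, 6]). *Let $T$ be positive definite. If a probability measure $\nu$ has a density equal to $e^{-\langle\theta,T\theta\rangle/2}$ times a log-concave function, then every smooth positive $f$ satisfies*
$$\int f\log\frac f{\int f\,d\nu}\,d\nu\le\frac12\int f\,|T^{-1/2}\nabla\log f|^2\,d\nu .$$

### 2.4 Weights attached to a prior

Fix $\lambda>0$ and weights $\sigma_x\ge0$ that are positive whenever $\xi_x\ne0$. Define the commuting matrices
$$B=\frac1\lambda\sum_{x:\,\xi_x\neq0}\frac{\xi_x\xi_x^{\mathsf T}}{\sigma_x},\qquad K=(I+B)^{-1/2},\qquad T=BK^2=I-K^2 .$$
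Define $e_x$ by $K\xi_x=\sigma_xe_x$, choosing any unit vector if $\sigma_x=0$. Then
$$\lambda T=\sum_x\sigma_xe_xe_x^{\mathsf T}.\tag{2}$$
We work in an eigenbasis of $T$, with eigenvalues $1>t_1\ge\dots\ge t_d>0$. Put $k=\operatorname{tr}T$ and $\ell=\#\{i:t_i>1/2\}$. Since $B_{ii}=t_i/(1-t_i)$,
$$\ell\le2k,\qquad\sum_{i>\ell}B_{ii}\le2k.\tag{3}$$
We call the weights *balanced* if $\sum_x\sigma_x=\lambda k$.

**Lemma 2.6.** *There are unique weights $\sigma(\lambda)$ for which all $e_x$ are unit vectors. They are balanced, and $\sigma(\lambda)\le\sigma(c\lambda)\le c\,\sigma(\lambda)$ for $c\ge1$.*

*Proof.* Items with $\xi_x=0$ must have weight zero. On the other items we seek a fixed point of the map $\mathcal M_\lambda(\sigma)_x=|K\xi_x|$. This map is monotone, and $\mathcal M_\lambda(c\sigma)\le\sqrt c\,\mathcal M_\lambda(\sigma)$ for $c\ge1$. It therefore contracts the complete metric $\max_x|\log(\sigma_x/\sigma'_x)|$ by a factor $1/2$, and has a unique fixed point $\sigma$. Taking the trace of (2) shows that $\sigma$ is balanced.

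Since $\mathcal M_{c\lambda}(\sigma')=\mathcal M_\lambda(c\sigma')$, the map $\mathcal M_{c\lambda}$ preserves the order interval $[\sigma,c\sigma]$. So its fixed point lies there. ∎

We call $\sigma(\lambda)$ the *Lewis weights*, write $k(\lambda)$ for their value of $k$, and put
$$\Psi(\lambda)=\sum_x\sigma_x(\lambda)=\lambda k(\lambda).$$

**Lemma 2.7.** *For all $r$ we have $\Psi(\lambda)\le r\lambda+w_r$. Conversely, $\ell\lambda+w_\ell\le4\Psi(\lambda)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension at most $r$. Write
$$\sigma_x=\langle e_x,K\Pi\xi_x\rangle+\langle e_x,K(I-\Pi)\xi_x\rangle .$$
The first terms sum to $\lambda\operatorname{tr}(\Pi T)\le r\lambda$. The second term is at most $\operatorname{dist}(\xi_x,E)$, because $K\preceq I$.

For the converse, let $E$ be spanned by the first $\ell$ basis vectors. Cauchy–Schwarz and (3) give
$$\sum_x\operatorname{dist}(\xi_x,E)\le\Big(\sum_x\sigma_x\Big)^{1/2}\Big(\lambda\sum_{i>\ell}B_{ii}\Big)^{1/2}\le\sqrt2\,\lambda k,$$
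and $\ell\lambda\le2\lambda k$. ∎

By these two lemmas, $k(\lambda)$ is continuous and tends to zero as $\lambda\to\infty$.

## 3. Optimal protocols

Take the Lewis weights for $\lambda=\lambda_+$. User $i$ draws a standard Gaussian vector $g_i\in\mathbb R^d$ and applies randomised response to $\operatorname{sign}\langle g_i,e_{X_i}\rangle$. With $y_i$ the resulting sign, the user reports $Y_i=y_ig_i$. The aggregator computes
$$V=\frac{\lambda}{\sqrt n}\sum_iY_i-\sum_xm_xe_x,\qquad\hat P_x=m_x+\frac{\sigma_x}\lambda\langle e_x,V\rangle .$$
If the $g_i$ are public, each user sends one bit.

**Theorem 3.1.** *This protocol is $\varepsilon$-LDP. For every prior with mean $m$ and covariance $\Sigma$, log-concave or not,*
$$\mathbb E(\hat P_x-P_x)^2\le2\sigma_x^2\quad\text{for all }x,\qquad\mathbb E\|\hat P-P\|_1\le\sqrt2\,\Psi(\lambda_+).$$
*The same bounds are attained by a simple protocol with a linear estimator.*

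*Proof.* Given $X_i=x$, the density of $Y_i$ relative to the standard Gaussian is $2e^\varepsilon/(e^\varepsilon+1)$ on the half-space $\langle\cdot,e_x\rangle>0$, and $2/(e^\varepsilon+1)$ on its complement. This proves privacy.

Given $P$, the reports are independent, with mean $\sqrt{2/\pi}\tanh(\varepsilon/2)\sum_xP_xe_x$ and second moment $I$. Hence
$$\mathbb E[V|P]=\sum_x\langle\xi_x,Z\rangle e_x=\lambda KBZ,\qquad\operatorname{Cov}(V|P)\preceq\lambda^2I .$$
The conditional variance of $\hat P_x$ is thus at most $\sigma_x^2$. Its conditional bias is $\langle\xi_x,(T-I)Z\rangle=-\langle K^2\xi_x,Z\rangle$, which has mean square $|K^2\xi_x|^2\le\sigma_x^2$. This gives the first bound, and the second follows by Jensen's inequality.

Finally, the law of $Y_i$ given its sign pattern $(\operatorname{sign}\langle Y_i,e_x\rangle)_x$ does not depend on $X_i$. The user may report only this pattern, and the aggregator may replace $Y_i$ by its conditional mean. This preserves the mean of $V$ and does not increase its covariance. ∎

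## 4. Lower bounds on the $\ell_1$ error

In Sections 4.1–4.3 the prior is log-concave. Given weights as in Section 2.4, put $\Theta=K^{-1}Z$, so that
$$P_x=m_x+\sigma_x\langle e_x,\Theta\rangle,\qquad\operatorname{Cov}\Theta=(I-T)^{-1}.$$
The argument has three steps.

1. We relate both the error and the posterior entropy to the singular values of one matrix (Lemmas 4.1 and 4.2).
2. We bound the information that any protocol gives about $\Theta$ (Lemma 4.3).
3. We use the slicing theorem to show that enough entropy remains, on a nested family of subspaces (Proposition 4.4).

### 4.1 Reduction to information theory

Let $O$ be an observation given which $\Theta$ is almost surely log-concave, and let $\Gamma=\operatorname{Cov}(\Theta|O)$. Let $s_1\ge\dots\ge s_d$ be the singular values of $\Gamma^{1/2}T$, and put $\bar s_i=\mathbb Es_i$.

**Lemma 4.1.**

*(a) For the Lewis weights, every estimator based on $O$ satisfies $\mathbb E\|P-\hat P\|_1\ge\frac\lambda2\sum_i\bar s_i$.*

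*(b) For any weights and any fixed $r\times d$ matrix $V$ with orthonormal rows,*
$$\operatorname h(VT\Theta\,|\,O)\le\frac r2\log(2\pi e)+\sum_{i\le r}\log\bar s_i .$$

*Proof.* By Fact 2.4, the expected error given $O$ is at least $\frac12\sum_x\sigma_x|\Gamma^{1/2}e_x|$. By (2),
$$\lambda\Gamma^{1/2}T=\sum_x\sigma_x(\Gamma^{1/2}e_x)e_x^{\mathsf T}.$$
Since $|e_x|=1$, the triangle inequality for the nuclear norm gives $\lambda\sum_is_i\le\sum_x\sigma_x|\Gamma^{1/2}e_x|$. This proves (a).

The conditional covariance of $VT\Theta$ is $VT\Gamma TV^{\mathsf T}$. By eigenvalue interlacing, its determinant is at most $\prod_{i\le r}s_i^2$. The Gaussian entropy bound and Jensen's inequality give (b). ∎

To pass from products to sums we use a variant of Weyl's majorisation inequality.

**Lemma 4.2.** *Let $\alpha_1\ge\dots\ge\alpha_N\ge0$, $\beta_1\ge\dots\ge\beta_N>0$ and $1\le r_0\le N$. If $\prod_{i\le r}\alpha_i\ge\prod_{i\le r}\beta_i$ for $r_0\le r\le N$, then $\sum_i\alpha_i\ge\sum_i\min(\beta_i,\beta_{r_0})$.*

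*Proof.* Put $\gamma_i=\min(\beta_i,\beta_{r_0})$. All partial sums of $\log(\alpha_i/\gamma_i)$ are nonnegative. For $r\ge r_0$ this follows from the hypothesis. For $r<r_0$, the geometric mean of $\alpha_1,\dots,\alpha_r$ is at least that of $\alpha_1,\dots,\alpha_{r_0}$, which is at least $\beta_{r_0}$. Since $\gamma$ is nonincreasing, summation by parts gives
$$\sum_i(\alpha_i-\gamma_i)\ge\sum_i\gamma_i\log(\alpha_i/\gamma_i)\ge0.\qquad∎$$

### 4.2 Information bounds from $\varepsilon$-LDP

**Lemma 4.3.** *Let $\lambda=\lambda_-$ and let the weights be balanced. Every $\varepsilon$-LDP protocol satisfies*
$$\operatorname I(\Theta;Y)\le\frac k2-\frac12\sum_{i=1}^d\log(1-t_i).$$

*Proof.* We first bound the Fisher information. Fix $\Theta=\theta$, with corresponding distribution $p$, and put
$$L_{ix}=\frac{q_i(Y|x)}{\sum_{x'}p_{x'}q_i(Y|x')}\in[e^{-\varepsilon},e^\varepsilon].$$
Multiplying $f_y$ by $L_{ix}$, or by $L_{ix}L_{jx'}$ with $i\ne j$, gives the density of the transcript when one or two items are held fixed. Hence $\mathbb E_\theta L_{ix}=\mathbb E_\theta L_{ix}L_{jx'}=1$. So these variables are uncorrelated across users, and
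$$\operatorname{Var}_\theta L_{ix}\le(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2).$$

Because $\sum_x\sigma_xe_x=0$, we have $\nabla_\theta\log f_Y=\sum_iS_i$ with $S_i=\sum_x\sigma_x(L_{ix}-1)e_x$. By (2), the matrix with columns $(\sigma_x/\lambda)^{1/2}T^{-1/2}e_x$ has orthonormal rows. Hence $|T^{-1/2}S_i|^2\le\lambda\sum_x\sigma_x(L_{ix}-1)^2$. The $S_i$ are centred and uncorrelated, so
$$\mathbb E_\theta|T^{-1/2}\nabla\log f_Y|^2\le n\lambda\cdot\lambda k\cdot4\sinh^2(\varepsilon/2)=k.\tag{4}$$

Now let $G=T^{1/2}\Theta+g$, where $g$ is a standard Gaussian vector independent of $(\Theta,Y)$. By the Gaussian entropy bound,
$$\operatorname I(\Theta;G)\le\tfrac12\log\det\big(I+T(I-T)^{-1}\big)=-\tfrac12\sum_i\log(1-t_i).$$
The law of $\Theta$ given $G$ satisfies the hypothesis of Fact 2.5. Apply that fact to $f_y$ and integrate over $y$ with respect to $\rho$. The left side becomes the mutual information between $\Theta$ and $Y$ given this value of $G$. The right side is at most $k/2$ by (4). To finish, use $\operatorname I(\Theta;Y)\le\operatorname I(\Theta;G)+\operatorname I(\Theta;Y|G)$. ∎

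### 4.3 Tightness

**Proposition 4.4.** *Let $\lambda=\lambda_-$, let the weights be balanced, and let $O=Y$ be the transcript of an $\varepsilon$-LDP protocol. Then $\sum_i\bar s_i\ge\frac2{37}e^{-\kappa}k$.*

*Proof.* Put $r_0=\max(\ell,\lceil2k/3\rceil)$, so that $1\le r_0\le d$. For $r_0\le r\le d$, let $V$ select the first $r$ coordinates. Fact 2.3 gives
$$\operatorname h(VT\Theta)\ge\frac r2\log(2\pi e)-\kappa r+\sum_{i\le r}\log t_i-\frac12\sum_{i\le r}\log(1-t_i).$$
Observing $Y$ lowers this entropy by at most $\operatorname I(\Theta;Y)$. By Lemmas 4.1(b) and 4.3,
$$\sum_{i\le r}\log\frac{\bar s_i}{t_i}\ge-\kappa r-\frac k2+\frac12\sum_{i>r}\log(1-t_i).$$
For $i>r$ we have $t_i\le1/2$, so $\log(1-t_i)\ge-2t_i\log2$. Also $(\frac12+\log2)k\le1.8\,r$. Therefore
$$\prod_{i\le r}\bar s_i\ge\prod_{i\le r}\big(e^{-\kappa-1.8}\,t_i\big).$$
Lemma 4.2 now gives $\sum_i\bar s_i\ge e^{-\kappa-1.8}\sum_i\min(t_i,t_{r_0})$.

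If $r_0=\ell$, the last sum is at least $r_0/2\ge k/3$. Otherwise $r_0-1<2k/3$, and it is at least $\sum_{i\ge r_0}t_i\ge k-(r_0-1)>k/3$. Finally, $3e^{1.8}<37/2$. ∎

**Theorem 4.5.** *For every log-concave prior, every $n\ge1$ and every $\varepsilon>0$,*
$$\frac{e^{-\kappa}}{37}\,\Psi(\lambda_-)\le\operatorname{Err}_\mu\le\sqrt2\,\Psi(\lambda_+).$$
*In particular, for $\varepsilon\le1$,*
$$\operatorname{Err}_\mu\asymp\min_{r\ge0}\Big(\frac r{\varepsilon\sqrt n}+w_r\Big).$$

*Proof.* The upper bound is Theorem 3.1. The lower bound follows from Lemma 4.1(a) and Proposition 4.4, applied to the Lewis weights. Lemma 2.7 gives the last statement. ∎

With the value of $\kappa$ from [23], Lemma 2.6 shows that the two bounds differ by a factor of at most $200\cosh(\varepsilon/2)$. Solving for $n$ gives the number of users required.

**Corollary 4.6.** *Let $\varepsilon\le1$ and $r(\delta)=\min\{r:w_r\le\delta\}$. There is a universal $C$ such that, for every log-concave prior, $\operatorname{Err}_\mu\le\delta$ holds if $n\ge C\,r(\delta/3)^2/(\varepsilon\delta)^2$, and only if $n\ge C^{-1}r(C\delta)^2/(\varepsilon\delta)^2$.*

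### 4.4 From distributions to frequencies

**Proposition 4.7.** *For every prior and every $\varepsilon\le1$,*
$$\operatorname{Err}^{\rm freq}_\mu\asymp\operatorname{Err}_\mu+\mathbb E\|F-P\|_1,\qquad\operatorname{MSE}^{\rm freq}_\mu\asymp\operatorname{MSE}_\mu+\mathbb E\|F-P\|_2^2 .$$

*Proof.* By the triangle inequality, it suffices to show that each left side is $\gtrsim$ the corresponding sampling term.

Given $(P,Y)$, the items are independent, and $X_i=x$ has probability $P_xL_{ix}\ge e^{-\varepsilon}P_x$. We can thus generate each $X_i$ by declaring it *fresh* with probability $e^{-\varepsilon}$, in which case it is drawn from $P$. Reveal $P$, the set of fresh users, and all other items. If there are $N$ fresh users, what remains unknown of $nF$ is a multinomial vector $M_N$ with $N$ trials and probabilities $P$. Since $\mathbb E[N|P]=e^{-\varepsilon}n$, its variance gives $\operatorname{MSE}^{\rm freq}_\mu\ge e^{-\varepsilon}\mathbb E\|F-P\|_2^2$.

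For the $\ell_1$ error, fix $P$ and let $\gamma(j)=\mathbb E\|M_j-M_j'\|_1$ for two independent copies. Any guess for $M_j$ has expected error at least $\gamma(j)/2$. The function $\gamma$ is nondecreasing and subadditive, so $\gamma(j)\ge j\gamma(n)/(2n)$ for $j\le n$. Also $\gamma(n)\ge n\,\mathbb E[\|F-P\|_1\,|\,P]$. Hence $\operatorname{Err}^{\rm freq}_\mu\ge\frac14e^{-\varepsilon}\mathbb E\|F-P\|_1$. ∎

## 5. Dependence on the number of outputs

Let $\operatorname{Err}_{\mu,b}$ be the infimum of the expected $\ell_1$ error over simple $\varepsilon$-LDP protocols with at most $b$ outputs, and over all estimators.

**Theorem 5.1.** *For every log-concave prior and all $n$, $b$ and $\varepsilon$,*
$$\min_{r\le8b}(r\lambda_-+w_r)\ \lesssim\ \operatorname{Err}_{\mu,b}\ \le\ 7\min_{r\le b/24}(r\lambda_++w_r).$$
*The upper bound holds for every prior, with a linear estimator.*

*Proof of the lower bound.* We first show that
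$$\operatorname{Err}_{\mu,b}\ge\tfrac14e^{-2\kappa}\Psi(\lambda)\quad\text{whenever }k(\lambda)=4b.\tag{5}$$
Use the Lewis weights for this $\lambda$, and note that $d>k=4b$. The law of the reports is determined by a vector $O$ of $b$ linear functionals of $\Theta$, which we may take to be linearly independent. It suffices to bound the error of an estimator that knows $O$.

Let $b\le r\le d-b$. Choose $r$ orthonormal rows, supported on the first $r+b$ coordinates, so that the resulting matrix $V$ makes $\zeta=VT\Theta$ uncorrelated with $O$. We have $\operatorname{Cov}\zeta\succeq VT^2V^{\mathsf T}$, so interlacing gives $\det\operatorname{Cov}\zeta\ge\prod_{i\le r}t_{i+b}^2$. Apply Fact 2.3 to $(\zeta,O)$ and the Gaussian entropy bound to $O$:
$$\operatorname h(\zeta|O)=\operatorname h(\zeta,O)-\operatorname h(O)\ge\frac r2\log(2\pi e)+\sum_{i\le r}\log t_{i+b}-2\kappa r .$$
Lemma 4.1(b), and Lemma 4.2 with $r_0=b$ and $N=d-b$, give
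$$\sum_i\bar s_i\ge e^{-2\kappa}\sum_{i\ge2b}t_i\ge e^{-2\kappa}k/2.$$
Now (5) follows from Lemma 4.1(a).

If $k(\lambda_-)\le4b$, take $\lambda=\lambda_-$. Otherwise take $\lambda>\lambda_-$ with $k(\lambda)=4b$. By Theorem 4.5 or (5), $\operatorname{Err}_{\mu,b}\gtrsim\Psi(\lambda)$. Lemma 2.7 gives $4\Psi(\lambda)\ge\ell\lambda_-+w_\ell$, where $\ell\le8b$. ∎

*Proof of the upper bound.* For $r=0$, output $m$. Let $1\le r\le b/24$. If $k(\lambda_+)\le2r$, take $\lambda=\lambda_+$. Otherwise take $\lambda>\lambda_+$ with $k(\lambda)=2r$, in which case Lemma 2.7 gives $\Psi(\lambda)\le2w_r$. In both cases
$$k\le2r,\qquad\Psi(\lambda)\le2(r\lambda_++w_r).\tag{6}$$

*The protocol.* Use the Lewis weights for $\lambda$. For $\varphi\in\{\pm1\}^a$ put $z_\varphi=\lambda^{-1}\sum_x\varphi_x\xi_x$. Let $N=12r$. Choose $\varphi_1,\dots,\varphi_N$, with repetitions allowed, to maximise $\det(I+J)$, where
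$$J=\frac1N\sum_jz_jz_j^{\mathsf T},\qquad z_j=z_{\varphi_j}.$$
Each user picks $j$ uniformly, and reports $j$ together with the randomised response of $(\varphi_j)_{X_i}$. This uses $2N\le b$ outputs.

Sum the signs reported with index $j$, multiply by $N\coth(\varepsilon/2)/n$, subtract $\langle\varphi_j,m\rangle$ and divide by $\lambda$. The result $o_j$ has conditional mean $\langle z_j,Z\rangle$, and $\operatorname{Cov}(o|P)\preceq NI$. Put $H=(I+J)^{-1}$ and $\hat Z=N^{-1}H\sum_jo_jz_j$. Then
$$\mathbb E(\hat Z-Z)(\hat Z-Z)^{\mathsf T}\preceq H^2+HJH=H.$$
For $\hat P_x=m_x+\langle\xi_x,\hat Z\rangle$, Cauchy–Schwarz gives
$$\mathbb E\|\hat P-P\|_1\le\sum_x\langle\xi_x,H\xi_x\rangle^{1/2}\le\lambda\sqrt{k\operatorname{tr}(HB)}.$$
By (6), it remains to prove $\operatorname{tr}(HB)\le11k$.

*The exchange step.* We use a standard argument for determinant-maximising designs; see [21]. The matrix with columns $(\lambda\sigma_x)^{-1/2}B^{-1/2}\xi_x$, for $\xi_x\neq0$, has orthonormal rows. So $|B^{-1/2}z_\varphi|^2\le k$ for every $\varphi$, and $\operatorname{tr}(B^{-1}J)\le k$. Since $HJ\preceq I$, $HJ\preceq J$ and $B_{ii}\le1$ for $i>\ell$,
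$$\operatorname{tr}(HJ)\le\ell+\sum_{i>\ell}J_{ii}\le3k.$$
Hence some $j$ has $\tau:=\langle z_j,Hz_j\rangle/N\le3k/N\le1/2$. Let $H'=(I+J-z_jz_j^{\mathsf T}/N)^{-1}\succeq H$. Replacing $\varphi_j$ by any $\varphi$ cannot increase the determinant, so
$$\langle z_\varphi,Hz_\varphi\rangle\le\langle z_\varphi,H'z_\varphi\rangle\le\langle z_j,H'z_j\rangle=\frac{N\tau}{1-\tau}\le6k .$$

Now take $\varphi_x=\operatorname{sign}\langle g,e_x\rangle$ with $g$ standard Gaussian. Then $\mathbb Ez_\varphi g^{\mathsf T}=\sqrt{2/\pi}\,BK$, and regression on $g$ gives $\mathbb Ez_\varphi z_\varphi^{\mathsf T}\succeq\frac2\pi BT$. Thus $\operatorname{tr}(HBT)\le3\pi k$. As $B=BT+T$ and $H\preceq I$, we obtain $\operatorname{tr}(HB)\le(3\pi+1)k\le11k$. ∎

The slicing theorem is essential to this result, as we prove in Appendix B.

**Proposition 5.2.** *The lower bound of Theorem 5.1, with any universal constant, implies that the isotropic constants of symmetric convex bodies are bounded.*

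## 6. Bounds on MSE

Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\Sigma$. The nonzero ones are also the eigenvalues of $\sum_x\xi_x\xi_x^{\mathsf T}$. Put
$$\Lambda(\lambda)=\min_{r\ge0}\Big(\frac{r^2\lambda^2}a+\sum_{i>r}v_i\Big).$$

**Theorem 6.1.** *For every log-concave prior and all $n$ and $\varepsilon$, we have $\operatorname{MSE}_\mu\gtrsim\Lambda(\lambda_-)$. If $\Sigma$ is invariant under a transitive group of permutations of $\mathcal A$, the protocol of Theorem 3.1 has MSE at most $4\Lambda(\lambda_+)$.*

*Proof.* Take $\lambda=\lambda_-$ and give all items the same weight $\sigma$. As $\sigma$ grows, $a\sigma$ increases from $0$ and $\lambda k$ decreases from $\lambda d$. So some $\sigma$ is balanced. For this choice, (2), Cauchy–Schwarz and Proposition 4.4 give
$$\mathbb E\|P-\hat P\|_2^2\ge\lambda\sigma\,\mathbb E\operatorname{tr}(\Gamma T)\ge\frac{\lambda\sigma}k\,\mathbb E\Big(\sum_is_i\Big)^2\gtrsim\lambda\sigma k=\frac{\lambda^2k^2}a .$$
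Here $v_i=\lambda\sigma B_{ii}$. Taking $r=\ell$ and using (3) shows that $\Lambda(\lambda)\le6\lambda^2k^2/a$.

Under a transitive symmetry the Lewis weights are all equal, by uniqueness. Theorem 3.1 then bounds the MSE by $2\Psi(\lambda_+)^2/a$. Now use Lemma 2.7 and $w_r^2\le a\sum_{i>r}v_i$. ∎

We give three examples.

- **Smooth priors.** Suppose that a log-concave prior on a cyclic alphabet is stationary, with $v_i\asymp i^{-2s-1}/a$ for $i<a$. For fixed $s>0$, $\varepsilon\le1$ and $1\le n\varepsilon^2\le a^{2s+2}$, the optimal MSE has order $a^{-1}(n\varepsilon^2)^{-s/(s+1)}$.

- **Exchangeable priors.** For a log-concave exchangeable prior, $v_1=\dots=v_{a-1}$. By (1), the lower bound is then matched by either unary encoding or the constant estimate $m$, in the whole range $e^\varepsilon\le a$:
$$\operatorname{MSE}_\mu\asymp\min\Big(\operatorname{tr}\Sigma,\ \frac a{n\sinh^2(\varepsilon/2)}\Big).$$

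- **The Jeffreys prior.** This prior, used in the experiments of [20], is not log-concave. For even $a\ge4$, however, the masses of $a/2$ disjoint pairs are uniform on a simplex and independent of the proportions within pairs. Revealing these proportions reduces the lower bound to the uniform prior. With Theorem 3.1, this gives $\operatorname{Err}_\mu\asymp\min(1,a/(\varepsilon\sqrt n))$ and $\operatorname{MSE}_\mu\asymp\operatorname{Err}_\mu^2/a$ for $\varepsilon\le1$.

Log-concavity cannot simply be dropped. If $P$ is a uniformly random point mass, unary encoding finds it with high probability once $n\varepsilon^2\gg\log a$, whereas $\Psi(\lambda_-)\gtrsim1$ up to $n\varepsilon^2=a^2$. The next proposition, proved in Appendix A, shows that the other restrictions are also needed.

**Proposition 6.2.** *Each of the following occurs for log-concave priors and a suitable $n$.*

1. *For $\varepsilon=1$ and arbitrarily large $a$, two priors $\mu,\mu'$ have the same mean and covariance, and $\operatorname{MSE}_{\mu'}\gtrsim a^{1/3}\operatorname{MSE}_\mu$.*
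2. *For arbitrarily large $\varepsilon$, two priors have the same mean and covariance, and $\operatorname{Err}_{\mu'}\gtrsim e^{\varepsilon/6}\operatorname{Err}_\mu$.*
3. *For $\varepsilon=1$ and arbitrarily large $a$, every non-interactive protocol has MSE $\gtrsim a^{1/12}\operatorname{MSE}_\mu$.*

The MSE of a simple protocol with a linear estimator depends on the prior only through its mean and covariance. In the first example, all such protocols therefore lose a factor of order $a^{1/3}$ under $\mu$.

## 7. Further research

We have not determined the best constant in Theorem 4.5, and we expect it to be much smaller than the one obtained here. For large $\varepsilon$, priors with the same mean and covariance can have $\ell_1$ errors that differ by a factor of order $e^{\varepsilon/6}$, and by Theorem 4.5 the factor is never more than order $e^{\varepsilon/2}$. The correct exponent is open.

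Sparse priors with unknown support lie outside our lower bounds. The point-mass example shows that any characterisation covering them must involve more than second moments. Finally, our protocol needs the covariance of the prior. It would be useful to know the cost of learning it from earlier private surveys.

## Appendix A. Proof of Proposition 6.2

Let $D$ be a large power of $64$. Let $\theta$ be uniform on $[-D^{-1/2},D^{-1/2}]$ and let $U_1,\dots,U_D$ be uniform on $[-1,1]$, all independent. Put $W_i=\theta+U_i$. The examples rest on the fact that $\max_iW_i-1$ estimates $\theta$ with mean squared error $O(D^{-2})$, while linear functions of $W$ reach only order $D^{-1}$.

Let $\theta'=\frac1{2D}\sum_iW_i+U'$, where $U'$ is independent and uniform on $[-(2D)^{-1/2},(2D)^{-1/2}]$. Both $(\theta,W)$ and $(\theta',W)$ are centred and log-concave. They have the same covariance, since $\theta$ and $\theta'$ both have variance $1/(3D)$ and covariance $1/(3D)$ with each $W_i$.

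The alphabet has two special items and $2D$ blocks, labelled $(j,\pm)$, of $M$ items each. The mass of a block is spread evenly over its items. The special items have masses $\frac12-D\omega\pm\eta\theta$, where $\eta=\sqrt{D/n}$. The parameters are as follows, with $R$ a $D\times D$ Hadamard matrix.

| Part | $e^\varepsilon$ | $n$ | $M$ | $\omega$ | Mass of block $(j,\pm)$ |
|---|---|---|---|---|---|
| 1 | $e$ | $D^5$ | $D^2$ | $1/(4D)$ | $\omega(1\pm W_j/2)$ |
| 2 | $D^3$ | $D^6$ | $1$ | $D^{-3}$ | $\omega(1\pm W_j/2)$ |
| 3 | $e$ | $D^{9/2}$ | $D^2$ | $1/(4D)$ | $\omega(1\pm(RW)_j/(4D))$ |

This defines $\mu$. Replacing $\theta$ by $\theta'$ in the special items defines $\mu'$. The special items always have mass at least $1/8$. In parts 1 and 3 we have $a\asymp D^3$.

**Parts 1 and 2.** Under $\mu$, apply unary encoding to the $2D+2$ labels. By (1), each block mass is estimated with variance $O(\omega^2D^{-3})$. This gives estimates $\hat W_i$ with
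$$\mathbb E\max_i(\hat W_i-W_i)^2\le\sum_i\mathbb E(\hat W_i-W_i)^2\lesssim D^{-2}.$$
Using $\hat\theta=\max_i\hat W_i-1$, we estimate the special items with mean squared error $O(\eta^2D^{-2})=O(1/(nD))$.

In part 1 the blocks contribute $O(D/(nM))$ to the MSE, so $\operatorname{MSE}_\mu\lesssim1/(nD)$. In part 2 they contribute $O(D\omega D^{-3/2})=O((nD)^{-1/2})$ to the $\ell_1$ error, so $\operatorname{Err}_\mu\lesssim(nD)^{-1/2}$.

Under $\mu'$, reveal $W$ and all the raw items. Given $W$, the first special mass is uniform on an interval of length $\sqrt{2/n}$. Pair each point of the lower half with its translate in the upper half. The two corresponding laws of the sample have Kullback–Leibler divergence $O(1)$, because the special masses are at least $1/8$. Le Cam's two-point bound gives an expected absolute error $\gtrsim n^{-1/2}$. Hence $\operatorname{Err}_{\mu'}\gtrsim n^{-1/2}$ and $\operatorname{MSE}_{\mu'}\gtrsim1/n$, which proves both parts.

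**Part 3, upper bound.** Split the users into three groups of equal size, up to rounding. The first group estimates the blocks as in part 1, with MSE $O(1/(nD))$.

To estimate $W_i$, a user in block $(j,\pm)$ applies randomised response to $\pm R_{ji}$, and a user with a special item applies it to a uniform sign. The input sign has mean $W_i/(8D)$. So $n'$ users estimate $W_i$ with a sub-Gaussian error of scale $O(D/\sqrt{n'})$.

The second group estimates all the $W_i$ in this way, at scale $O(D^{-3/4})$. We keep the $D^{1/3}$ indices with the largest estimates. Except with probability $O(D^{-2})$, the following hold:

- all errors are at most $D^{-0.7}$;
- $\max_iU_i\ge1-D^{-0.7}$;
- fewer than $D^{1/3}$ indices have $U_i\ge1-3D^{-0.7}$.

In that case the index of the largest $W_i$ is kept. In a second round, the third group estimates the kept $W_i$ at scale $O(D^{-13/12})$. Subtract $1$ from the largest of these estimates and clip to $[-1,1]$. The result estimates $\theta$ with mean squared error $O(D^{-2})$. Hence $\operatorname{MSE}_\mu\lesssim1/(nD)$.

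**Part 3, lower bound.** We use a van Trees argument [13]. Fix a non-interactive protocol and condition on its public randomness. Then $\rho$ is a product measure, and $q_i$ depends only on the report of user $i$.

Let $\alpha(\theta)=1-D\theta^2$ and $\delta=D^{-3/4}$. Choose a smooth $\psi$ on $[-1,1]$, supported within $\delta$ of the endpoints, such that
$$\psi(\pm1)=1,\qquad\mathbb E\psi(U_1)=0,\qquad\mathbb E\psi(U_1)^2\lesssim\delta,\qquad\mathbb E\psi'(U_1)^2\lesssim1/\delta .$$
On the box of values of $(\theta,U)$, consider the vector field
$$\mathcal V=\alpha(\theta)\Big(\partial_\theta+\sum_j(\psi(U_j)-1)\,\partial_{U_j}\Big).$$
Its normal component vanishes on every face. Apply the divergence theorem to $(\hat\theta(y)-\theta)f_y\mathcal V$ and integrate over $y$. For every estimator $\hat\theta$, which we may assume bounded, this gives
$$\mathbb E\big[(\hat\theta-\theta)(\operatorname{div}\mathcal V+\mathcal V\log f_Y)\big]=\mathbb E\alpha(\theta)=\tfrac23.\tag{7}$$
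We have $\operatorname{div}\mathcal V=\alpha'+\alpha\sum_j\psi'(U_j)$, and the $\psi'(U_j)$ are independent and centred. So $\mathbb E(\operatorname{div}\mathcal V)^2\lesssim D/\delta$.

Now regard $P$ as an affine function of $(\theta,W)$, with constant partial derivatives $A_0$ and $A_1,\dots,A_D$. Then $\mathcal VP=\alpha\,(A_0+\sum_j\psi(U_j)A_j)$. For any fixed $q\in[0,e]^a$ we have $\langle q,A_0\rangle^2\lesssim\eta^2$, and the orthogonality of $R$ gives $\sum_{j\ge1}\langle q,A_j\rangle^2\lesssim D^{-2}$. Since the $\psi(U_j)$ are independent and centred,
$$\mathbb E\langle q,\mathcal VP\rangle^2\lesssim\eta^2+\delta D^{-2}.$$
The reports are independent given $P$, so their Fisher informations add:
$$\mathbb E(\mathcal V\log f_Y)^2=\sum_i\int\mathbb E\,\frac{\langle q_i(y|\cdot),\mathcal VP\rangle^2}{\langle q_i(y|\cdot),P\rangle}\,d\rho(y)\lesssim n(\eta^2+\delta D^{-2})\lesssim D^{7/4}.$$
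As $D/\delta=D^{7/4}$ too, Cauchy–Schwarz in (7) gives $\mathbb E(\hat\theta-\theta)^2\gtrsim D^{-7/4}$. The MSE on a special item is therefore $\gtrsim\eta^2D^{-7/4}=D^{1/4}/(nD)$, and $D^{1/4}\asymp a^{1/12}$. ∎

## Appendix B. Proof of Proposition 5.2

By Pisier's theorem [25, Theorem 7.13 and Corollary 7.15, with exponent $1$], every symmetric convex body in $\mathbb R^d$ has a linear image $\mathcal K$ with two properties:

- $\operatorname{vol}(\mathcal K)^{1/d}\gtrsim d^{-1/2}$;
- for each $1\le j\le d$, some subspace of codimension less than $j$ meets $\mathcal K$ in a set of radius $O(d/j)$.

Let $U$ be uniform on $\mathcal K$, with covariance eigenvalues $u_1\ge\dots\ge u_d$. For small $\eta>0$, define a log-concave prior on the alphabet $\{\pm1\}^d$ by
$$P_x=2^{-d}(1+\eta\langle x,U\rangle).$$
Changing $U$ by $\Delta$ changes $P$ by at most $\eta|\Delta|$ in $\ell_1$. The Kahane–Khintchine inequality gives $w_r\gtrsim\eta(\sum_{i>r}u_i)^{1/2}$.

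Fix $j$, and choose $j$ unit vectors whose span contains the orthogonal complement of the subspace above. Each user picks one of them, $z$, at random, and reports its index and a sign whose mean is a small multiple of $\langle X_i,z\rangle$. This is a simple $1$-LDP protocol with $2j$ outputs, and it estimates each $\langle U,z\rangle$ consistently. Output a point of $\mathcal K$ that fits these estimates best. By compactness,
$$\limsup_{n\to\infty}\operatorname{Err}_{\mu,2j}\lesssim\eta d/j.$$

The lower bound of Theorem 5.1 now gives $\sum_{i>16j}u_i\lesssim(d/j)^2$. Hence $u_i\lesssim d^2/i^3$ for $i\ge17$. The same holds for $i<17$, because $\mathcal K$ has radius $O(d)$. Therefore $(\prod_iu_i)^{1/d}\lesssim1/d$, and the isotropic constant $(\prod_iu_i)^{1/(2d)}/\operatorname{vol}(\mathcal K)^{1/d}$ is bounded. ∎
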